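# Calibrated Weights Remove the Condition Number from ℓ₁ Analysis with Obtuse Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**—A known rule for weighted $\ell_1$ analysis computes the weights from the accuracies of the support estimates alone, and its guarantee grows with the squared condition number of the analysis operator. We ask whether this factor is due to the operator or to the weights. We show that it is due to the weights when the operator is nonsingular, its rows have pairwise nonpositive inner products, and the analysis coefficients are nonnegative. We calibrate the weights so that, when pure noise is denoised, each coefficient survives with its prior probability. If the $l$th estimate has accuracy $\alpha_l$ and contains $s_l$ support elements, the phase transition then occurs at no more than $2\sum_l s_l\log(e/\alpha_l)$ Gaussian measurements, whatever the conditioning. The constant $2$ is sharp over this class. If all $s_l\ge2$, then for every operator in the class, no weights do better by more than an absolute constant. The upper bound extends, with explicit corrections, to arbitrary signs and redundant operators.

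**Index Terms**—$\ell_1$ analysis, prior information, statistical dimension, M-matrices, submodularity.

## I. Introduction

Compressed sensing aims to recover $x\in\mathbb R^n$ from $y=Ax+\epsilon\in\mathbb R^m$, where $m\ll n$ and $\|\epsilon\|_2\le\eta$. When $\Omega x$ is sparse for an analysis operator $\Omega\in\mathbb R^{p\times n}$, knowledge about its support can be built into the program

$$\mathsf P^w_\eta:\quad\min_z\ \|\Omega z\|_{1,w}:=\sum_{i=1}^p w_i|(\Omega z)_i|\quad\text{s.t.}\quad\|y-Az\|_2\le\eta .$$

We use the model of Daei, Haddadi and Amini [1]. Sets $\mathcal P_1,\dots,\mathcal P_L$ partition $\{1,\dots,p\}$, and $\mathcal P_l$ contains $s_l=\alpha_l|\mathcal P_l|\ge1$ elements of the support. The number $\alpha_l$ is the accuracy of $\mathcal P_l$. Put

$$s=\sum_l s_l,\qquad H=\sum_l s_l\log(e/\alpha_l).$$

In [1], each block receives the weight that is optimal for $\Omega=I$ [2], which depends only on $\alpha_l$. The resulting measurement bound is the one for $\Omega=I$, which is at most $2H$, multiplied by the squared condition number $\kappa^2(\Omega)$; see also [3]. Can weights that take $\Omega$ into account remove this factor, and how far can they then reduce the number of measurements?

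We answer both questions for *obtuse* operators and nonnegative coefficients. The class includes finite differences and square roots of grounded graph Laplacians on any graph, and its condition numbers are unbounded. For each of its members, the best achievable number of measurements is of order $H$ when all $s_l\ge2$.

Bounds involving the Gram matrix of $\Omega$ appear in [4], and weights adapted to a signal distribution in [5], [6]. These works do not provide a rate that is independent of the operator. For unweighted finite differences, the worst signals need order $\sqrt{sn}$ measurements [7], whereas $O(s\log^2n)$ suffice for well-separated jumps [8]. Related denoising bounds are in [9].

The closest results for ill-conditioned problems are those of Kelner, Koehler, Meka and Rohatgi. They obtain $O(st\log^3n)$ measurements by a change of basis when the precision matrix of the design has treewidth $t$ [10]. They also show that diagonal rescaling works for covariances close to diagonal plus low rank [11]. Their results allow arbitrary signs and come with efficient algorithms. Ours use sign conditions instead, need no assumption on treewidth, rank or separation, have a sharp constant, and are matched by a lower bound for each operator.

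Section II collects the geometric tools, Section III states the results, and Section IV gives examples. Proofs are in the Appendix.

Throughout, $g$ is a standard Gaussian vector and $\Pi_K$ is the projection onto $K$. We write $\|y\|_G^2=y^\top Gy$. Inequalities, absolute values, the product $\odot$, maxima $\vee$ and minima $\wedge$ of vectors are entrywise. Weights are nonnegative.

## II. Convex Geometry

### A. Descent cones and statistical dimension

Let $S_+$ and $S_-$ index the positive and negative entries of $\Omega x$, and let $S=S_+\cup S_-$. The subdifferential of $\|\Omega\cdot\|_{1,w}$ at $x$ is

$$F_w(x)=\{\Omega^\top z:\ |z|\le w,\ z_a=\pm w_a\text{ for }a\in S_\pm\}.$$

The regularizer is polyhedral. Hence its descent cone $\mathcal D_w(x)$ consists of the directions with nonpositive directional derivative, and the polar cone is $\mathcal D_w(x)^\circ=\bigcup_{t\ge0}tF_w(x)$. The statistical dimension of $\mathcal D_w(x)$ therefore satisfies

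$$\delta_w(x):=\mathbb E\,\mathrm{dist}^2(g,\mathcal D_w(x)^\circ)\ \le\ R_w(x):=\mathbb E\,\mathrm{dist}^2(g,F_w(x)).$$

Let $A$ have i.i.d. standard normal entries. By [12, Cor. 3.5], with probability at least $1-e^{-t^2/2}$, every solution $\hat x$ of $\mathsf P^w_\eta$ obeys

$$\|\hat x-x\|_2\le\frac{2\eta}{\sqrt{m-1}-\sqrt{\delta_w(x)}-t},\tag{1}$$

provided the denominator is positive. Conversely, if $m\le\delta_w(x)-\lambda$, then $\mathsf P^w_0$ succeeds with probability at most $4\exp\big(-\frac{\lambda^2/8}{\delta_w(x)+\lambda}\big)$ [13, Thm. 7.1]. Thus $\delta_w(x)$ locates the required number of measurements.

### B. Obtuse operators

**Definition 1.** A nonsingular $\Omega\in\mathbb R^{p\times p}$ is *obtuse* if $G=\Omega\Omega^\top$ has nonpositive off-diagonal entries.

In the variable $\Omega x$, this is sparse recovery with a Gaussian design whose precision matrix $G$ is an M-matrix. Every principal submatrix of such a $G$ has an entrywise nonnegative inverse [14].

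For an index set $S$ with complement $N$, define

$$B=-G_{NN}^{-1}G_{NS},\qquad G[S]=G_{SS}-G_{SN}G_{NN}^{-1}G_{NS}.$$

The subtracted matrix is entrywise nonnegative, and Schur complements can be taken in stages. Hence

$$G[S]_{ab}\le G[T]_{ab}\le0\qquad(S\subseteq T,\ \ a,b\in S,\ \ a\ne b).\tag{2}$$

Block elimination gives

$$\|y\|_G^2=\|y_S\|_{G[S]}^2+\|y_N-By_S\|_{G_{NN}}^2,$$

$$(Gy)_N=0\iff y_N=By_S,\quad\text{and then}\quad(Gy)_S=G[S]y_S.\tag{3}$$

Put $\xi=\Omega^{-\top}g$, so that $\|g-\Omega^\top z\|_2=\|\xi-z\|_G$. The vectors $\xi_S\sim\mathcal N(0,G[S]^{-1})$ and $\xi':=\xi_N-B\xi_S\sim\mathcal N(0,G_{NN}^{-1})$ are independent. Taking $S$ to be the support of $\Omega x$ and $v_a=\pm w_a$ on $S_\pm$, we obtain

$$R_w(x)=|S|+\|v\|_{G[S]}^2+\mathbb E\min_{|u+Bv|\le w_N}\|\xi'-u\|_{G_{NN}}^2.\tag{4}$$

## III. Main Results

Apply the weighted denoiser to pure noise, and record how often each coefficient survives:

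$$\hat x_w(g)=\arg\min_z\ \tfrac12\|g-z\|_2^2+\|\Omega z\|_{1,w},\qquad q_i(w)=\mathbb P\{(\Omega\hat x_w(g))_i\ne0\}.$$

Define also the interaction between coefficients of opposite signs,

$$J_w(x)=\sum_{a\in S_+,\ b\in S_-}|G[S]_{ab}|\,w_aw_b.$$

It vanishes when $\Omega x\ge0$. These quantities control the recovery of every signal.

**Proposition 1.** *Let $\Omega$ be obtuse. For all $w$ and $x$,*

$$4J_w(x)\le R_w(x)\le\sum_{i=1}^pq_i(w)+\sum_{a\in S}\Big(1+2\log\frac1{q_a(w)}\Big)+8J_w(x).\tag{5}$$

*Moreover, every vector in $(0,1]^p$ equals $q(w)$ for some $w$.*

Proof. See Appendix A.

We call $w$ *calibrated* if

$$q_i(w)=\alpha_l\quad\text{for all }l\text{ and all }i\in\mathcal P_l.\tag{6}$$

Let $\mathcal X$ be the set of signals for which $\Omega x\ge0$ has exactly $s_l$ nonzero entries in each $\mathcal P_l$. The best performance that weights can offer on this set is

$$m^\star(\Omega)=\inf_w\ \max_{x\in\mathcal X}\delta_w(x).$$

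**Theorem 1.** *Let $\Omega$ be obtuse. Calibrated weights exist and satisfy $\delta_w(x)\le2H$ for all $x\in\mathcal X$. For each such $x$ and each $m>(\sqrt{2H}+t)^2+1$ with $t>0$, every solution of $\mathsf P^w_\eta$ satisfies*

$$\|\hat x-x\|_2\le\frac{2\eta}{\sqrt{m-1}-\sqrt{2H}-t}$$

*with probability at least $1-e^{-t^2/2}$. The constant in $m^\star(\Omega)\le2H$ cannot be lowered uniformly over obtuse operators and priors.*

Proof. See Appendix B.

One might expect strong correlations to allow far fewer than $H$ measurements for some obtuse operators. They do not.

**Theorem 2.** *If $s_l\ge2$ for all $l$, then every obtuse $\Omega$ satisfies*

$$H/40000\ \le\ m^\star(\Omega)\ \le\ 2H.$$

Proof. See Appendices C and D. The lower constant has not been optimized.

The upper bound carries over to redundant operators with a smaller substitute for the condition number.

**Corollary 1.** *Let $\Omega\in\mathbb R^{p\times n}$ have full column rank, with $\mathcal X\neq\emptyset$. Put $\kappa_\star(\Omega)=\inf_\Psi\kappa(\Psi^{-1}\Omega)$, where $\Psi$ ranges over obtuse $p\times p$ matrices. Then $m^\star(\Omega)\le2\kappa_\star^2(\Omega)H$.*

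Proof. See Appendix B.

The choice $\Psi=I$ gives $\kappa_\star\le\kappa$. If $\Omega$ is a stack of obtuse operators, their block-diagonal matrix gives $\kappa_\star=1$. This covers the fused Lasso and anisotropic gradients in any dimension, with the boundary convention of Section IV.

Inequality (5) also quantifies errors in the prior or in the calibration. If each $q_i(w)$ is within a factor $\gamma\ge1$ of its target, the bound $2H$ grows by at most $(\gamma-1+2\log\gamma)s$. The probabilities $q_i(w)$ can be estimated by simulation, without any signal.

Our existence proof for (6) is topological, and we claim no running time for solving it. However, $R_w(x)$ is convex in $w$, because the constraints defining $F_w(x)$ are jointly convex in $(w,z)$. Minimizing its maximum or its average over $\mathcal X$ is thus a convex program, whose value is at most $2H$ for obtuse $\Omega$.

## IV. Examples

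We now compare calibrated and block-constant weights, and show that the hypotheses above are needed. Let $D\in\mathbb R^{n\times n}$ be given by $(Dx)_i=x_i-x_{i-1}$, with $x_0=0$. This operator is obtuse, and $\kappa(D)$ is of order $n$.

**Proposition 2.**

1. *Let $\Omega=D$. If $w$ takes at most $L$ distinct values, then some $x\in\mathcal X$ has $\delta_w(x)\ge\frac16\lfloor\sqrt n/(2L)\rfloor$.*
2. *Let $\Omega=D$. For every $w$, some coordinate vector $e_a$ has $\delta_w(\pm e_a)\ge\frac16\lfloor\sqrt n/2\rfloor$.*
3. *For every $p$, there are an obtuse $\Omega$ and weights $w$ such that $\delta_w(x)\le8$ whenever $\Omega x$ has exactly one nonzero entry.*

Proof. See Appendix E.

Fix $s$ and $L$. By part 1, all block-constant weights, including those of [1], need order $\sqrt n$ measurements for some signal in $\mathcal X$, whatever the partition. Calibrated weights need $O(\log n)$.

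The vector $De_a$ has at most two nonzero entries, so part 2 shows that nonnegativity cannot be dropped from Theorem 1. Obtuseness cannot be dropped either. Negating every other row of $D$ preserves the regularizer and the singular values, and makes the coefficients of one of $\pm e_a$ nonnegative.

Part 3 shows that the lower bound of Theorem 2 fails for $L=s=1$.

## Appendix

### A. Proof of Proposition 1

Put $f(z)=\|\xi-z\|_G^2$ and $K=\{\Omega^\top z:|z|\le w\}$.

*Step 1: Existence of the weights.* By Moreau's decomposition, $\hat x_w(g)=g-\Pi_Kg$. Hence $\Omega\hat x_w=G(\xi-z)$, where $z$ minimizes $f$ over $|z|\le w$. By (3) and the optimality conditions, $\Omega\hat x_w$ has support $T$ and signs $\sigma$ if and only if

$$\sigma\odot G[T](\xi_T-v)>0\quad\text{and}\quad|\xi'+Bv|\le w_{T^c}.\tag{7}$$

Here $v=\sigma\odot w_T$, and $B,\xi'$ are formed with $T$ in place of $S$.

The Gaussian vector $(\xi_T,\xi')$ is nondegenerate. So $q(w)$ is continuous, and $q_i(w)=1$ when $w_i=0$.

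If coefficient $i$ survives, then $w_i=|z_i|\le\|\Omega^{-1}\|\,\|g\|_2$, since $\|\Pi_Kg\|_2\le\|g\|_2$. Thus $q_i(w)\to0$ as $w_i\to\infty$, uniformly in the other weights. Given $\beta\in(0,1]^p$ and a large cube $[0,\rho]^p$, the function $q_i-\beta_i$ is therefore nonnegative on the face $w_i=0$ and negative on the opposite face. The Poincaré–Miranda theorem gives a common zero.

*Step 2: The empty support.* On the cell (7), $\hat x_w$ is affine in $g$. Its linear part is the projection onto the orthogonal complement of the rows of $\Omega$ indexed by $T^c$, so its divergence is $|T|$, as in [15]. Also $\langle\hat x_w,\Pi_Kg\rangle\ge0$ because $0\in K$. The map $\hat x_w$ is Lipschitz, so Stein's identity gives

$$\mathbb E\,\mathrm{dist}^2(g,K)=\mathbb E\|\hat x_w\|_2^2\le\mathbb E\langle\hat x_w,g\rangle=\sum_iq_i.\tag{8}$$

*Step 3: One coefficient.* Let $K_a$ be the face of $K$ on which $z_a=w_a$, and put

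$$\Delta_a(g)=\mathrm{dist}^2(g,K_a)-\mathrm{dist}^2(g,K).$$

Its gradient is $2(\Pi_Kg-\Pi_{K_a}g)$. Since $\Pi_{K_a}g\in K$, the projection inequality gives $\|\Pi_Kg-\Pi_{K_a}g\|_2^2\le\Delta_a$. Hence $\sqrt{\Delta_a+\varepsilon}$ is $1$-Lipschitz for every $\varepsilon>0$, and so is $\sqrt{\Delta_a}$.

This function vanishes when $(\Omega\hat x_w)_a>0$, an event of probability $q_a/2$ by symmetry. Let $\zeta$ be standard normal, and choose $\tau\ge0$ with $\mathbb P\{\zeta>\tau\}=q_a/2$. Gaussian isoperimetry yields $\mathbb P\{\sqrt{\Delta_a}>u\}\le\mathbb P\{\tau+\zeta>u\}$ for all $u\ge0$. Since $q_a\le e^{-\tau^2/2}$,

$$\mathbb E\Delta_a\le1+\tau^2\le1+2\log(1/q_a).\tag{9}$$

*Step 4: Coefficients of one sign.* Obtuseness gives

$$f(z\vee z')+f(z\wedge z')-f(z)-f(z')=2(z-z')_+^\top G\,(z'-z)_+\le0,\tag{10}$$

because the two positive parts have disjoint supports. Define

$$r_\pm(T)=\min\{f(z):|z|\le w,\ z_T=\pm w_T\},\qquad r_0=r_\pm(\emptyset).$$

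We use the lattice argument of Topkis [16]. If $z$ and $z'$ attain $r_+(T)$ and $r_+(T')$, then $z\vee z'$ is feasible for $T\cup T'$ and $z\wedge z'$ is feasible for $T\cap T'$. By (10), $r_+$ is submodular, so $r_+(T)-r_0\le\sum_{a\in T}\Delta_a$. By (9) and symmetry,

$$\mathbb E[r_\pm(S_\pm)-r_0]\le\sum_{a\in S_\pm}\big(1+2\log(1/q_a)\big).\tag{11}$$

*Step 5: Both signs.* Let $z^\pm$ attain $r_\pm(S_\pm)$. Replacing this pair by $z^+\vee z^-$ and $z^+\wedge z^-$ preserves feasibility and, by (10), optimality. So assume $z^+\ge z^-$.

For $u\in\mathbb R^S$, let $\varphi(u)$ be the minimum of $f(z)$ subject to $z_S=u$ and $|z_N|\le w_N$. The minimizer $z(u)$ is continuous, and $\nabla\varphi(u)=2(G(z(u)-\xi))_S$. If $T$ consists of $S$ and the active bounds, then (3) gives

$$\nabla\varphi(u)=2\big(G[T](z(u)-\xi)_T\big)_S.$$

Thus $\nabla\varphi$ is a continuous selection of finitely many affine maps with Jacobians $2G[T]_{SS}$. Along each segment, it is piecewise affine with these Jacobians.

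Write $z_S^+-z_S^-=d'+d''$, with $d'$ supported on $S_+$ and $d''$ on $S_-$. Both vectors lie between $0$ and $2w_S$. Integrating the mixed derivative in these two directions and using (2), we get

$$\varphi(z_S^+)+\varphi(z_S^-)-\varphi(z_S^-+d')-\varphi(z_S^-+d'')\ge-8J_w(x).$$

Here $\varphi(z_S^\pm)=r_\pm(S_\pm)$, $\varphi(z_S^-+d')=\mathrm{dist}^2(g,F_w(x))$, and $\varphi(z_S^-+d'')\ge r_0$. Therefore

$$\mathrm{dist}^2(g,F_w(x))\le r_+(S_+)+r_-(S_-)-r_0+8J_w(x).$$

Taking expectations and applying (8) and (11) proves the upper bound in (5). The lower bound follows from (4), since $\|v\|_{G[S]}^2=\|w_S\|_{G[S]}^2+4J_w(x)$. ∎

### B. Proofs of Theorem 1 and Corollary 1

For calibrated weights and $x\in\mathcal X$, the right side of (5) equals

$$s+\sum_ls_l\big(1+2\log(1/\alpha_l)\big)=2H.$$

The error bound follows from (1).

For sharpness, take $\Omega=I$ and $L=1$. Given $w$, let $S$ index the $s$ largest weights. After a rotation within the coordinates of $S$, the descent cone is

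$$\Big\{h:\ \|w_S\|_2h_a+\sum_{i\notin S}w_i|h_i|\le0\Big\}$$

for some $a\in S$. It contains $\{h:\sqrt s\,h_a+\sum_{i\notin S}|h_i|\le0\}$, which is a rotation of the unweighted cone. The statistical dimension of the latter is $(2+o(1))s\log(p/s)$ when $p\to\infty$ with $s/p$ fixed, and then $s/p\to0$ [13, Prop. 4.5], [17].

For the corollary, put $U=\Psi^{-1}\Omega$ and calibrate $w$ for $\Psi$. The cone $U\mathcal D_w(x)$ lies in the descent cone of $\|\Psi\cdot\|_{1,w}$ at $Ux$, so its statistical dimension is at most $2H$. Regard $U$ as a bijection onto its range. By [3, Thm. A], $\delta(C)\le\kappa^2(U)\delta(UC)$ for every closed convex cone $C$. Now take the infimum over $\Psi$. ∎

### C. A lower bound on Gaussian measure

A convex set can be close to a Gaussian vector in mean square and still have zero measure. The following lemma rules this out quantitatively when the normals are pairwise acute. Its last step is a discrete version of the bound on relative entropy by the energy of an adapted drift; see [18].

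**Lemma 1.** *Let $K=\{y:\langle d_i,y\rangle\le u_i\text{ for all }i\}$ be a nonempty polyhedron with $\langle d_i,d_j\rangle\ge0$ for all $i,j$. Put $\mathcal R(K)=\mathbb E\,\mathrm{dist}^2(g,K)$ and $\theta^2=4/15$. Then*

$$\mathbb P\{\theta g\in K\}\ge e^{-86\,\mathcal R(K)}.$$

*Proof.* Put $\nu(g)=g-\Pi_Kg$ and $b=\mathbb E\Pi_Kg=-\mathbb E\nu$. Then $b\in K$ and $\|b\|_2^2\le\mathcal R(K)$. We first show that

$$\mathcal R(2(K-b))\le\tfrac58\mathcal R(K).\tag{12}$$

Let $\nu=\sum_{k\ge0}\nu^{(k)}$ be the Hermite decomposition by degree. Since $\nu$ takes values in the conic hull of the $d_i$,

$$0\le\mathbb E\langle\nu(g),\nu(-g)\rangle=\sum_k(-1)^k\,\mathbb E\|\nu^{(k)}\|_2^2.$$

Hence $\mathbb E\|\nu^{(1)}\|_2^2\le\mathcal R(K)/2$. For an independent copy $g'$, Mehler's formula and convexity give

$$\mathbb E_{g'}\Pi_K\big(\tfrac12g+\tfrac{\sqrt3}2g'\big)=\tfrac12g-\sum_k2^{-k}\nu^{(k)}(g)\in K.$$

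So $g-\sum_{k\ge1}2^{1-k}\nu^{(k)}(g)\in2(K-b)$. It follows that

$$\mathcal R(2(K-b))\le\tfrac14\mathcal R(K)+\tfrac34\mathbb E\|\nu^{(1)}\|_2^2,$$

which proves (12).

Now set $K_1=K$ and $K_{j+1}=2(K_j-b_j)$, where $b_j$ and $\nu_j$ are defined from $K_j$ as above. All these polyhedra have the same normals, so $\sum_j\mathcal R(K_j)\le\frac83\mathcal R(K)$.

Take independent standard Gaussian vectors $g_j$, and put $\theta_j=2\cdot4^{-j}$. If $y\in K_{j+1}$, then $\frac12\Pi_{K_j}g_j+\frac12(b_j+\frac12y)\in K_j$. Iterate this backwards from $b_{k+1}\in K_{k+1}$ and let $k\to\infty$. Since $K$ is closed,

$$Z:=\sum_{j\ge1}\theta_j(\Pi_{K_j}g_j+b_j)\in K\quad\text{almost surely.}$$

Put $h_j=b_j-\nu_j(g_j)$, so that $\mathbb E\|h_j\|_2^2\le4\mathcal R(K_j)$. Define $\tilde g_1=g_1$ and $\tilde g_{j+1}=g_{j+1}+4h_j$. Then $Z=\sum_j\theta_j\tilde g_j$.

The vectors $\tilde g_1,\dots,\tilde g_j$ determine $g_1,\dots,g_j$, and given them, $\tilde g_{j+1}$ has law $\mathcal N(4h_j,I)$. By the chain rule, every initial segment of $(\tilde g_j)$ has relative entropy at most

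$$8\sum_j\mathbb E\|h_j\|_2^2\le\tfrac{256}3\mathcal R(K)\le86\,\mathcal R(K)$$

with respect to independent standard Gaussians. Since $\sum_j\theta_j^2=\theta^2$, data processing and lower semicontinuity give the same bound for the law of $Z$ with respect to that of $\theta g$. As $Z\in K$ almost surely, this relative entropy is at least $-\log\mathbb P\{\theta g\in K\}$. ∎

### D. Proof of Theorem 2

Only the lower bound remains. Fix $w$ and let $M=\max_{\mathcal X}\delta_w$. For nonnegative coefficients, $F_w$ and $R_w$ depend only on the support, so we write $F_w(S)$ and $R_w(S)$.

Each descent cone contains the subspace $\{h:(\Omega h)_{S^c}=0,\ \langle w,\Omega h\rangle=0\}$. Hence $M\ge s-1\ge1$. Put $M'=41M$.

*Step 1: A scale for each support.* We claim that every support $S$ occurring in $\mathcal X$ has $R_{tw}(S)\le M'$ for some $t\ge0$. Write $F=F_w(S)$. If $w_S=0$, the sets $tF$ increase to the polar cone, and the claim follows by dominated convergence.

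Otherwise, the projection $y$ of $g$ onto the polar cone lies in $\tau F$ for a unique $\tau\ge0$, and $\tau$ is linear in $y$. Thus $\bar y=\mathbb Ey$ lies in $\bar\tau F$, where $\bar\tau=\mathbb E\tau>0$. Also $\|\bar y\|_2=\|\mathbb E(g-y)\|_2\le\sqrt M$.

By Markov's inequality, with probability at least $1/4$ both $\tau\le2\bar\tau$ and $\|g-y\|_2\le2\sqrt M$. On this event, the point $y+(2-\tau/\bar\tau)\bar y\in2\bar\tau F$ is within $4\sqrt M$ of $g$. The variance of $\mathrm{dist}(g,2\bar\tau F)$ is at most $1$ by the Gaussian Poincaré inequality. Chebyshev's inequality then bounds its mean by $4\sqrt M+2$, so

$$R_{2\bar\tau w}(S)\le(4\sqrt M+2)^2+1\le32M+9\le M'.$$

*Step 2: A common scale.* Let $k_l=\lfloor s_l/2\rfloor\ge s_l/3$ and $k=\sum_lk_l$. Let $\mathcal F$ be the family of sets with exactly $k_l$ elements in each $\mathcal P_l$.

For $S\in\mathcal F$, the set $\{t\ge0:R_{tw}(S)\le M'\}$ is an interval, by convexity. Any two members of $\mathcal F$ are contained in a common support from $\mathcal X$, and $R_{tw}$ is nondecreasing in the support. By Step 1, these finitely many intervals intersect pairwise, so they share a point. After rescaling $w$, we may assume

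$$R_w(S)\le M'\quad\text{for all }S\in\mathcal F.\tag{13}$$

*Step 3: Splitting a support.* We use the maximum-cut argument familiar from paving nonnegative matrices [19]. Fix $S\in\mathcal F$, and put $\Gamma=G[S]$ and $\mu=\Gamma^{-1}\mathbf1>0$. Give each pair $\{a,b\}\subseteq S$ the weight $-\Gamma_{ab}\mu_a\mu_b\ge0$. The total weight at $a$ is $\Gamma_{aa}\mu_a^2-\mu_a$.

In a maximum cut $S=S_0\cup S_1$, each vertex has at most half of its weight on its own side. Thus, for either side $V$,

$$\sum_{b\in V\setminus\{a\}}\frac{-\Gamma_{ab}}{\Gamma_{aa}}\mu_b\le\frac{\mu_a}2\qquad(a\in V).$$

The nonnegative matrix $I-\mathrm{diag}(\Gamma_{VV})^{-1}\Gamma_{VV}$ therefore has spectral radius at most $1/2$. So the correlation matrix $C$ of $\Gamma_{VV}$ satisfies $C\succeq I/2$. As $\det C\le1$, the density of $\mathcal N(0,C)$ is at least $(2\pi)^{-|V|/2}e^{-\|y\|_2^2}$. Since $\Gamma\xi_S\sim\mathcal N(0,\Gamma)$, integration over the orthant gives

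$$\mathbb P\{(\Gamma\xi_S)_V\ge0\}\ge8^{-|V|/2}.\tag{14}$$

*Step 4: Disjoint events.* Consider

$$\mathcal E(S_0,S_1)=\big\{(\Gamma(\theta\xi_S-w_S))_{S_1}\ge0\big\}\cap\big\{\theta\xi'+Bw_S<w_N\big\}.$$

On this event, (3) shows that the vector with $z_S=w_S$ and $z_N=\theta\xi'+Bw_S$ satisfies the optimality conditions of

$$\min\{\|\theta\xi-z\|_G^2:\ z\le w,\ z_{S_0}=w_{S_0}\}.$$

The unique minimizer thus agrees with $w$ exactly on $S$. This program does not involve $S_1$. Consequently, for fixed $S_0$, the events belonging to different $S_1$ are disjoint.

The two events defining $\mathcal E(S_0,S_1)$ are independent. For the first, Cauchy–Schwarz gives $\mathbb P\{g-h\in\mathcal A\}\ge\mathbb P\{g\in\mathcal A\}^2e^{-\|h\|_2^2}$ for every Borel set $\mathcal A$. Together with (14), this bounds its probability below by

$$8^{-k}\exp\big(-\tfrac{15}4\|w_S\|_\Gamma^2\big).$$

For the second, write $\xi'=G_{NN}^{-1/2}g'$ with $g'$ standard Gaussian. The normals of its constraints have Gram matrix $G_{NN}^{-1}$, which is entrywise nonnegative. Boundaries have measure zero, so Lemma 1 bounds its probability below by $e^{-86R'}$, where

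$$R'=\mathbb E\min_{u+Bw_S\le w_N}\|\xi'-u\|_{G_{NN}}^2.$$

By (4) and (13), $k+\|w_S\|_\Gamma^2+R'\le M'$. Hence

$$\mathbb P\,\mathcal E(S_0,S_1)\ge e^{-86M'}.\tag{15}$$

*Step 5: Counting.* Put $\beta_a=k_l/|\mathcal P_l|$ for $a\in\mathcal P_l$, and define

$$\pi(T)=\prod_{a\in T}\beta_a,\qquad H'=\sum_lk_l\log\frac{|\mathcal P_l|}{k_l}.$$

Then $\pi(S)=e^{-H'}$ on $\mathcal F$, and $|\mathcal F|=\prod_l\binom{|\mathcal P_l|}{k_l}\ge e^{H'}$. Choose one maximum cut for each $S\in\mathcal F$, and label its sides so that $\pi(S_0)\ge e^{-H'/2}$. Grouping the sets $S$ by $S_0$, and using disjointness and (15), we find

$$e^{H'/2-86M'}\le\sum_{S\in\mathcal F}\pi(S_0)\,\mathbb P\,\mathcal E(S_0,S_1)\le\sum_{T}\pi(T)=\prod_a(1+\beta_a)\le e^k.$$

Since $k\le M'$, this gives $H'\le174M'$. Finally,

$$H'\ge\tfrac13\sum_ls_l\log(2/\alpha_l)\ge H/5.$$

Therefore $H\le5\cdot174\cdot41\,M<40000M$. ∎

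### E. Proof of Proposition 2

*Parts 1 and 2.* Let $W=\max_iw_i$, which we may assume positive, and put $w_{n+1}=0$.

In part 1, some open subinterval of $[0,W]$ of length at least $W/L$ contains none of the weights. The sequence of weights crosses it between a maximizing index and $n+1$. Hence $w_a-w_{a+1}\ge W/L$ for some $a$. Choose $x\in\mathcal X$ with $(Dx)_a>0$. The directional derivative of the regularizer at $x$ along $-e_a$ is at most $-W/L$.

In part 2, take $a$ with $w_a=W$ and $x=e_a$. The same derivative bound holds with $L=1$, and $-e_a$ follows by symmetry.

In both cases, sublinearity of the directional derivative gives

$$h:=u-L\|Du\|_1e_a\in\mathcal D_w(x)\quad\text{for every }u.$$

We use piecewise constant test vectors, as in [7]. Let $k=\lfloor\sqrt n/(2L)\rfloor$, and assume $k\ge1$. Let $u$ be the projection of $g$ onto the span of the indicators of $k$ disjoint intervals of length $\ell=\lfloor n/k\rfloor\ge n/(2k)$. Then

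$$L\|Du\|_1\le2L\sqrt{k/\ell}\,\|u\|_2\le\sqrt2\,\|u\|_2,$$

so $\mathbb E\|h\|_2^2\le6k$. Since $\|Du\|_1$ is even in $g$, we also have $\mathbb E\langle g,h\rangle=k$. Finally, $\langle g,h\rangle\le\mathrm{dist}(g,\mathcal D_w(x)^\circ)\|h\|_2$, and Cauchy–Schwarz gives $\delta_w(x)\ge k/6$.

*Part 3.* For $0<\varepsilon\le1/2$, set

$$c_j=\varepsilon^{p+j},\qquad w_j=1+\varepsilon^{2j},\qquad\Omega=\big(\mathbf1\mathbf1^\top+\mathrm{diag}(c_j^2)\big)^{-1/2}.$$

The Sherman–Morrison formula shows that $\Omega$ is obtuse. We can write $\xi_j=\zeta_0+c_j\zeta_j$ with independent standard normal variables $\zeta_j$. Any vector with entries $u_0+c_ju_j$ has squared $G$-norm at most $\sum_{j\ge0}u_j^2$.

By symmetry, it suffices to treat one positive coefficient, at an index $a$. Put $t=\varepsilon^{p-a}$, and define

$$z_a=tw_a=t+c_a,\qquad z_j=t-c_a+c_j\zeta_j\quad(j\ne a).$$

If $\max_j|\zeta_j|\le1/\varepsilon$, then $0\le z\le tw$. Indeed, the upper constraint at $j\ne a$ reads $\zeta_j\le\varepsilon^{a-j}+\varepsilon^{j-a}$, and the lower one follows from $\varepsilon^{p+1}+\varepsilon^p\le\varepsilon^{p-1}\le t$. On this event, $\Omega^\top z$ lies in the polar cone and

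$$\|\xi-z\|_G^2\le(\zeta_0-t+c_a)^2+(\zeta_a-2)^2.$$

The right side has mean at most $7$. Off the event, the squared distance to the polar cone is at most $\|g\|_2^2$. This contribution tends to zero as $\varepsilon\to0$ with $p$ fixed, so $\delta_w(x)\le8$ for small $\varepsilon$. ∎
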